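\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the mixing theorem for the marks of the M/G/1 departure process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the queue lengths left behind by the departing customers of an $M/G/1$ system. Von Rohrscheidt and Wichelhaus showed that a stationary law for such data is a unique mixture of chains of $M/G/1$ form, provided that the probability of a string depends only on its initial state, its number of zeros and its increment counts. We give a short, elementary proof. If two neighbouring increments are exchanged, the new path almost surely merges with the old one. The increments are therefore exchangeable, and one averaging step yields the mixture. The argument needs only Birkhoff's ergodic theorem, and it works under a symmetry assumption which is a priori weaker than the original one.
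\end{abstract}

\section{Introduction}

A Bayesian analysis of a queue starts from a prior on the mechanism that generates the data. Theorems of de Finetti type justify this step, because they derive both the model and the existence of a prior from a symmetry of the observations. For the $M/G/1$ queue, natural observations are the queue lengths just after departures, which form the embedded Markov chain of \citet{Kendall}. Nonparametric Bayesian inference for the discrete-time analogue of this queue was developed by \citet{Conti}. For the continuous-time system observed at departures, \citet{RW} introduced a statistic $\tau$ and based their inference on a mixing theorem (their Theorem~3.5). It says that every stationary law summarized by $\tau$ is a unique mixture of Markov measures whose matrices have the $M/G/1$ form.

The background of that theorem is the theory of mixtures of Markov chains. \citet{Freedman} decomposed stationary laws summarized by a statistic with so-called $S$-structure, and characterized the mixtures of stationary chains by transition counts. \citet{DF} replaced stationarity by recurrence, and \citet{HH} treated the transient case. Measures invariant under those permutations of coordinates which respect a constraint were studied by \citet{PS} and \citet{ANS}. The proof in \citet{RW}, which is the only one we know of, follows Freedman. It compares the terminal states of equivalent strings and deduces that $\tau$ has $S$-structure. It then applies Freedman's Theorem~1 to pass to ergodic components, and his Theorem~2 to see that these are Markov. Finally it identifies their matrices, using a homogeneity lemma for the positive rows and a separate argument for row zero.

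The proof given here needs none of these steps. We show directly that the increments are exchangeable, after which the Markov property and all rows of the matrix come out of a single formula. Two standard ideas enter. One is that two queues fed by the same input stay ordered and agree once the longer one is empty; such monotonicity arguments go back at least to \citet{Loynes}. The other is the proof of de Finetti's theorem by averaging over transpositions, see e.g.\ \citet[Proposition~1]{Hamdan}, which we carry out in full. What is new is Lemma~\ref{swap}, which connects the two. Monotonicity handles an exchange of increments in one direction, and stationarity then forces the other direction.

Section~\ref{model} fixes the model and the assumptions. Section~\ref{prior} contains the lemma and the mixing theorem. Section~\ref{inference} records the consequences for sufficiency and for the posterior. The large sample results of \citet{RW} are a separate matter and are not treated here.

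\section{Description of the embedded chain and statistical assumptions}\label{model}

Let $\D_n\subset\N_0^n$ and $\D_\infty\subset\N_0^{\N}$ be the sets of strings and of paths which are down-skip-free, i.e.\ which satisfy $x_{k+1}\ge x_k-1$ for all $k$. We write $X_1,X_2,\dots$ for the coordinates on $\D_\infty$ and $[u]$ for the set of paths beginning with the string $u$. The zero-adjusted \emph{increments} $\xi_k=\xi_k(x)\in\N_0$ are defined by
\begin{equation}\label{rec}
x_{k+1}=(x_k-1)^++\xi_k .
\end{equation}
In the queue they count the arrivals during successive services. Every initial state and every sequence of increments in $\N_0$ determine exactly one path. So it makes sense to permute the increments of a path, and in doing so we always keep $x_1$ fixed.

For a probability vector $a\in\cP(\N_0)$ let
\[
M_a=\begin{pmatrix}
a_0&a_1&a_2&a_3&\cdots\\
a_0&a_1&a_2&a_3&\cdots\\
0&a_0&a_1&a_2&\cdots\\
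0&0&a_0&a_1&\cdots\\
\vdots&\vdots&\ddots&\ddots&\ddots
\end{pmatrix}.
\]
These are the homogeneous $\Delta_{1,1}$-matrices. We identify their set $\Delta^{(h)}_{1,1}$ with $\cP(\N_0)$. The Markov measure $Q_{\nu,a}$ with initial law $\nu$ and matrix $M_a$ is given by
\begin{equation}\label{markov}
Q_{\nu,a}[u]=\nu(u_1)\prod_{k<n}a_{\xi_k(u)},\qquad u\in\D_n .
\end{equation}
Under $Q_{\nu,a}$ the increments are i.i.d.\ with law $a$.

For $u\in\D_n$ put $\iota_r(u)=\#\{k<n:\xi_k(u)=r\}$ and $I(u)=(\iota_r(u))_{r\in\N_0}$. The statistic of \citet{RW} is
\[
\tau(u)=\bigl(u_1,\ \#\{k\le n:u_k=0\},\ I(u)\bigr).
\]
A probability $P$ on $\D_\infty$ is \emph{summarized} by a statistic if $P[u]=P[v]$ whenever the strings $u$ and $v$ have equal length and give the statistic the same value. Summing \eqref{rec} yields
\[
u_n=u_1+\sum_{k<n}\bigl(\xi_k(u)-1\bigr)+\#\{k<n:u_k=0\},
\]
so $u_1$, $u_n$ and $I(u)$ determine the number of zeros of $u$. Hence every $P$ summarized by $\tau$ satisfies, for all $n$ and all $u,v\in\D_n$,
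\begin{equation}\label{S}
P[u]=P[v]\quad\text{whenever}\quad u_1=v_1,\quad u_n=v_n,\quad I(u)=I(v).\tag{S}
\end{equation}
This is the only property of $\tau$ that we use.

We need two facts about a stationary, i.e.\ shift-invariant, law $P$. The first is Poincar\'e recurrence: almost every path visits $0$ either never or infinitely often. Indeed, the events ``the last zero occurs at time $n$'' are disjoint and have equal probabilities, so they are null. The second is Birkhoff's theorem: the averages of a bounded stationary sequence converge almost surely, and the limit is the mean if the sequence is ergodic, for instance i.i.d.\ \citep[Chapter~6]{Durrett}.

\section{Prior for the law of the marks}\label{prior}

\subsection{Exchangeability of the increments}

Assumption \eqref{S} allows us to permute increments as long as the terminal state is preserved. The boundary at $0$ can spoil this, but the defect may disappear later on.

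\begin{example}
Start from $1$. The increments $(0,2)$ and $(2,0)$ give the strings $102$ and $121$, which neither $\tau$ nor \eqref{S} compares. If both are continued by the increments $(0,0)$, they become $10210$ and $12100$. The paths have now merged, and \eqref{S} applies.
\end{example}

Under stationarity such merging is almost sure.

\begin{lemma}\label{swap}
A stationary probability $P$ on $\D_\infty$ which satisfies \eqref{S} is invariant under all finite permutations of the increments.
\end{lemma}

\begin{proof}
It suffices to treat the involution $T$ which exchanges $\xi_k$ and $\xi_{k+1}$, for a fixed $k$. For $n\ge k+2$ let $G_n=\{x:(Tx)_n=x_n\}$. From time $k+2$ on, $x$ and $Tx$ use the same increments, so the sets $G_n$ increase. Let $G$ be their union. The set $G_n$ is a disjoint union of cylinders of length $n$. These are permuted by $T$, which by \eqref{S} preserves their probabilities. Letting $n\to\infty$, we get
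\begin{equation}\label{onG}
\E[f\circ T;\,G]=\E[f;\,G]
\end{equation}
for every bounded $f$ depending on finitely many coordinates. It remains to show that $P(G)=1$.

Let $x$ be a path with $\xi_k<\xi_{k+1}$, and put $y=Tx$. Then $y_{k+1}=(x_k-1)^++\xi_{k+1}\ge1$, so \eqref{rec} gives
\[
y_{k+2}=y_{k+1}-1+\xi_k=(x_{k+1}-1)+\xi_{k+1}\le(x_{k+1}-1)^++\xi_{k+1}=x_{k+2}.
\]
If $x_{k+1}>0$, equality holds and $x\in G$. If $x_{k+1}=0$, then outside a null set $x_n=0$ for some $n\ge k+2$, by recurrence. Since \eqref{rec} is monotone in the state, $0\le y_n\le x_n=0$, and again $x\in G$. Paths with $\xi_k=\xi_{k+1}$ are fixed by $T$ and also lie in $G$. Therefore $\xi_k>\xi_{k+1}$ almost surely on $G^c$.

Now let $h=2^{-\xi_{k+1}}-2^{-\xi_k}$. Stationarity gives $\E[h]=0$. Since $h\circ T=-h$, equation \eqref{onG} gives $\E[h;G]=0$. So $\E[h;G^c]=0$, while $h>0$ almost surely on $G^c$. Hence $P(G^c)=0$.
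\end{proof}

\subsection{The mixing theorem}

The prior can now be read off as the law of the limiting frequencies of the increments.

\begin{theorem}\label{mix}
Let $P$ be a stationary probability on $\D_\infty$ which is summarized by $\tau$, or which merely satisfies \eqref{S}. Then there is a unique probability $\mu$ on $\Delta^{(h)}_{1,1}$ such that
\begin{equation}\label{rep}
P(\cdot)=\int Q_{\nu_a,a}(\cdot)\,\mu(da)
\end{equation}
for some measurable family of initial laws $(\nu_a)$. This family is unique up to $\mu$-null sets, and $Q_{\nu_a,a}$ is stationary for $\mu$-almost every $a$.
\end{theorem}

\begin{proof}
Define $A=(A_r)_{r\in\N_0}$ by
\[
A_r=\limsup_{N\to\infty}\frac1N\,\#\{k\le N:\xi_k=r\}.
\]
By Birkhoff's theorem these are almost surely limits. Neither the shift nor a finite permutation of the increments changes $A$.

Let $C=[u]\cap\{A\in B\}$, where $u\in\D_n$ and $B$ is a Borel set. The cylinder $[u]$ involves only $X_1,\xi_1,\dots,\xi_{n-1}$, so exchanging $\xi_n$ and $\xi_k$ preserves $C$ for every $k\ge n$. By Lemma~\ref{swap} and bounded convergence,
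\[
P(C,\ \xi_n=r)=\frac1N\sum_{k=n}^{n+N-1}P(C,\ \xi_k=r)\ \longrightarrow\ \E[A_r;\,C]\qquad(N\to\infty).
\]
In other words,
\begin{equation}\label{pred}
P(\xi_n=r\mid X_1,\dots,X_n,A)=A_r\quad\text{almost surely}.
\end{equation}
Summing over $r$ shows that $A\in\cP(\N_0)$ almost surely. Let $\mu$ be the law of $A$ and put $\nu_a(i)=P(X_1=i\mid A=a)$. By \eqref{pred} and induction on $n$,
\[
P([u]\mid A)=\nu_A(u_1)\prod_{k<n}A_{\xi_k(u)}=Q_{\nu_A,A}[u].
\]
Taking expectations gives \eqref{rep}. Since $A$ is shift-invariant, $(A,X_2)$ has the same law as $(A,X_1)$. So $\nu_aM_a=\nu_a$ for $\mu$-almost every $a$, which is the asserted stationarity.

For uniqueness, note that $A=a$ almost surely under $Q_{\nu,a}$, whatever $\nu$ is. Any representation \eqref{rep} therefore satisfies
\[
P(A\in B,\ X_1=i)=\int_B\nu_a(i)\,\mu(da)
\]
for all $B$ and $i$. Summing over $i$ determines $\mu$, and the identity then determines $\nu_a$ for $\mu$-almost every $a$.
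\end{proof}

This proves the mixing theorem. \citet{RW} also regard $\mu$ as a measure on Markov measures, by identifying a matrix with its stationary chain. The next corollary makes that reading precise. The only matrix requiring care is the one with $a=\delta_1$, under which every positive state is absorbing. Let $\cM$ consist of the stationary measures $Q_{\nu,a}$ with $a\ne\delta_1$, together with the point masses $Q_{\delta_c,\delta_1}$ at the constant paths $(c,c,\dots)$, $c\ge1$.

\begin{corollary}\label{measures}
For $a\neq\delta_1$ the matrix $M_a$ has at most one invariant law. Every $P$ as in Theorem~\ref{mix} equals $\int_{\cM}Q\,\bar\mu(dQ)$ for exactly one probability $\bar\mu$ on $\cM$.
\end{corollary}

\begin{proof}
We use three standard facts on countable chains \citep[Chapters~5 and~6]{Durrett}. An invariant law is carried by the closed communicating classes, each such class carries at most one invariant law, and a stationary chain on a single class is ergodic.

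If $a_0>0$, every state leads to $0$, so there is at most one closed communicating class. If $a_0=0$ and $a\ne\delta_1$, then $X_2\ge X_1$, with strict inequality with positive probability, so there is no invariant law. This proves the first claim and shows that every member of $\cM$ is ergodic.

The invariant laws of $M_{\delta_1}$ are the laws $\nu$ with $\nu(0)=0$, and for these $Q_{\nu,\delta_1}=\sum_{c\ge1}\nu(c)Q_{\delta_c,\delta_1}$. Inserting this in \eqref{rep} gives $\bar\mu$. Under $Q\in\cM$, each string $u$ almost surely has limiting frequency $Q[u]$. So $\bar\mu$ is determined by the joint law of these frequencies under $P$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The convention at $a=\delta_1$ is needed for uniqueness among Markov measures. The average of the point masses at $(1,1,\dots)$ and $(2,2,\dots)$ is itself a stationary Markov measure with matrix $M_{\delta_1}$. Uniqueness among matrices, as in Theorem~\ref{mix}, needs no convention.
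\item Stationarity cannot be dropped. The path $1,0,2,3,4,\dots$ has increments $0,2,2,\dots$, and moving the increment $0$ to a later position removes the visit to $0$. So each initial segment is alone in its $\tau$-class, and the point mass at this path is summarized by $\tau$. Its increments are not exchangeable, so it is not of the form \eqref{rep}.
\item The homogeneity lemma of \citet[Lemma~3.4]{RW} asserts that, given the initial state, the probability of a string of positive states is unchanged when the string is translated upwards. This can fail for mixtures. If $P$ is the average of fair coin tossing on $\{0,1\}$ and the point mass at $(2,2,\dots)$, then $P$ is stationary and summarized by $\tau$, but $P(X_2=1\mid X_1=1)=\frac12$ and $P(X_2=2\mid X_1=2)=1$. The original argument needs the assertion only for the components of the mixture, and for these it is contained in \eqref{pred}.
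\end{enumerate}
\end{remark}

\section{Inference}\label{inference}

The number of zeros is included in $\tau$ in order to obtain $S$-structure. For stationary laws it may be replaced by the terminal state, or left out.

\begin{corollary}
For a stationary probability $P$ on $\D_\infty$ the following are equivalent.
\begin{enumerate}[(i)]
\item $P$ is summarized by $u\mapsto(u_1,I(u))$.
\item $P$ is summarized by $\tau$.
\item $P$ satisfies \eqref{S}.
\item $P$ is a mixture of the form \eqref{rep}.
\end{enumerate}
In this case, the posterior law of $A$ given an observed string $u$ with $P[u]>0$ is
\[
\mu(da\mid u)=\frac{\nu_a(u_1)}{P[u]}\prod_{r:\,\iota_r(u)>0}a_r^{\iota_r(u)}\ \mu(da).
\]
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). That (ii) implies (iii) was shown in Section~\ref{model}, and Theorem~\ref{mix} leads from (iii) to (iv). By \eqref{markov}, $Q_{\nu,a}[u]$ depends on $u$ only through $u_1$ and $I(u)$, so (iv) implies (i). The formula is Bayes' rule with the likelihood \eqref{markov}.
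\end{proof}

Thus a stationary law is summarized by $\tau$ exactly when its increments are exchangeable given the initial state. The marks inform the posterior only through that state and the increment counts.

\end{document}
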